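# Subsampling Instance–Class Pairs for Faster Training of Logistic Regression and Maximum Entropy on Dense Data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Subsampled Hessian, Maximum entropy, Dual coordinate methods, Large-scale classification.

## Abstract

Subsampling can reduce the cost of training logistic regression and maximum entropy models. With $l$ instances, $k$ classes, feature vectors of bounded norm, and regularization parameter $C$, the best guarantee for methods that sample whole instances is about $1+\sqrt{C/l}$ data passes. Sampling instance–class pairs by their weights in the Hessian is cheaper, but these weights are valid only near the current point. In this work, we propose a randomized method that obtains the saving globally. The main idea is to locate pairs with outdated weights by a linear sketch, arranged so that each pair can cause only a few false alarms.

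For log-linear models with explicitly stored feature vectors in $R^n$ and optimal value $f^*$, we prove that the work of $1+\sqrt{\min\{C,f^*\}/(lk)}$ passes suffices. For the multi-class model with one weight vector per class, the bound is $1+\sqrt{C/(l\min\{k,n\})}$ passes. As a consequence, the maximum margin of $l$ points in the unit ball can be approximated within $\epsilon$ in about $n(l+\sqrt l/\epsilon)$ operations. All bounds hold with high probability, omit logarithmic factors, count exact real operations, and treat the data as dense.

## 1 Introduction

Many classifiers are trained by minimizing a regularized negative log-likelihood. Given $l$ instances with labels $y_i\in\{1,\dots,k\}$, $k\ge2$, and a parameter $C>0$, we consider

$$\min_{\boldsymbol w} f(\boldsymbol w),\quad\text{where } f(\boldsymbol w)\equiv\frac12\boldsymbol w^T\boldsymbol w+\frac Cl\sum_{i=1}^l\xi_i(\boldsymbol w),\qquad \xi_i(\boldsymbol w)\equiv\log\sum_{j=1}^k\exp(\boldsymbol a_{ij}^T\boldsymbol w+b_{ij}).\tag{1}$$

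Here $\boldsymbol a_{ij}$ is the feature vector of the pair $(i,j)$ minus that of $(i,y_i)$, and $b_{ij}$ is an optional offset. Throughout we assume

$$\boldsymbol a_{iy_i}=\mathbf 0,\qquad b_{iy_i}=0,\qquad \|\boldsymbol a_{ij}-\boldsymbol a_{ij'}\|\le2\quad\forall i,j,j'.\tag{2}$$

The last condition holds if feature vectors have norm at most one. Let $N\equiv lk$, let $\boldsymbol w^*$ be the solution, and let $f^*\equiv f(\boldsymbol w^*)$. The data may be given in two forms.

- **General form.** Every $\boldsymbol a_{ij}\in R^n$ is stored. Two-class logistic regression is an example.
- **Multi-class form.** Instance $i$ has one vector $\boldsymbol x_i\in R^n$ with $\|\boldsymbol x_i\|\le1$. The variable $\boldsymbol w$ has blocks $\boldsymbol w^1,\dots,\boldsymbol w^k$, and $\boldsymbol a_{ij}^T\boldsymbol w=\boldsymbol x_i^T(\boldsymbol w^j-\boldsymbol w^{y_i})$.

In both forms a gradient on dense data takes $O(nN)$ operations. We call this amount of work a pass.

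To reduce the number of passes, Byrd et al. [2011] compute Newton directions from a subset of instances. Wang et al. [2015] improve these directions by a two-dimensional correction. In their experiments, subsampling works well on most multi-class problems. It loses to the full Hessian on a two-class problem with many features and a large $C$. Their convergence theory is asymptotic, so it does not tell how the achievable saving depends on $k$ or $C$.

Global bounds are available for accelerated stochastic methods [Shalev-Shwartz and Zhang, 2016, Allen-Zhu, 2018]. Up to logarithmic factors, they need

$$1+\sqrt{C/l}\ \text{ passes}.\tag{3}$$

This count is optimal for general smooth convex losses accessed as black boxes [Woodworth and Srebro, 2016]. Jin et al. [2025] reduce the number of distinct samples such methods use, though not their running time. Other works sample classes, either in a surrogate objective [Titsias, 2016] or within a stochastic gradient method [Fagan and Iyengar, 2018].

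In this work, we show that (3) can be improved by polynomial factors. We need no initial point near the solution and no bound on the scores $\boldsymbol a_{ij}^T\boldsymbol w^*$. In Section 2, we point out that in the general form, sampling pairs solves one Newton system at $\boldsymbol w^*$ in about

$$n\big(N+\sqrt{N\min\{C,f^*\}}\big)\tag{4}$$

operations. In Section 3, we propose a dual method that samples pairs in a similar way and corrects the sampling weights as it runs. In Section 4, we prove that it solves the whole problem (1) within the same bound (4), and we give the corresponding result for the multi-class form. Section 5 applies these results to logistic regression, linear SVM, and maximum entropy.

We count exact real operations, including $\exp$, $\log$, and uniform random numbers. For accuracy $\epsilon$ and failure probability $\delta$, the notation $\tilde O$ hides a fixed polynomial in $\log\big(N(1+C)(1+\max|b_{ij}|)/(\epsilon\delta)\big)$. We write $s_+\equiv\max\{s,0\}$.

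## 2 Subsampled Hessian and the Cost of One Newton System

Consider the general form. Let $P_{ij}$ be the probability that the model $\boldsymbol w$ assigns to class $j$ for instance $i$, and let $\bar{\boldsymbol a}_i=\sum_jP_{ij}\boldsymbol a_{ij}$. The Hessian is

$$\nabla^2f(\boldsymbol w)=I+\frac Cl\sum_{i,j}P_{ij}(\boldsymbol a_{ij}-\bar{\boldsymbol a}_i)(\boldsymbol a_{ij}-\bar{\boldsymbol a}_i)^T.$$

From (2) and $1-P_{iy_i}\le\min\{1,\xi_i(\boldsymbol w)\}$, the trace of the second term is at most

$$\frac{4C}l\sum_i(1-P_{iy_i})\le4\min\{C,f(\boldsymbol w)\}.\tag{5}$$

A Newton system is therefore a regularized quadratic problem with $N$ rank-one terms of total size (5). An accelerated method that samples the terms in proportion to their sizes [Allen-Zhu, 2018] solves it in $\tilde O\big(n(N+\sqrt{N\min\{C,f(\boldsymbol w)\}})\big)$ operations. Non-uniform sampling of the Hessian is also studied by Xu et al. [2016].

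This cost improves on (3) for two reasons. The bound (5) does not grow with $k$, although a pair is $k$ times cheaper to read than an instance. In addition, well-classified instances contribute little to (5), even if $C$ is large.

Unfortunately, $P_{ij}$ can change by a factor exponential in the distance that $\boldsymbol w$ moves. Accordingly, the global analyses of Marteau-Ferey et al. [2019] and Carmon et al. [2020] use a number of Newton systems that grows polynomially in $\|\boldsymbol w^*\|$, and each system costs at least a pass. A pair that is negligible now may be important at the solution, and sampling by the current weights will rarely find it. To obtain (4) globally, we must find such pairs without reading all the others.

## 3 A Subsampled Method with Corrected Weights

We reduce (1) to a sequence of sub-problems of the form

$$\min_{\boldsymbol w}\ \varphi(\boldsymbol w)\equiv\frac1{2\kappa}\|\boldsymbol w-\boldsymbol v\|^2+\sum_i\xi_i(\boldsymbol w),\tag{6}$$

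where $\kappa>0$, $\boldsymbol v$, and a bound $F\ge\min\varphi$ are given. The dual of (6) is to minimize

$$D(\boldsymbol p)\equiv\frac\kappa2\Big\|\sum_{i,j}p_{ij}\boldsymbol a_{ij}\Big\|^2-\sum_{i,j}p_{ij}(\boldsymbol a_{ij}^T\boldsymbol v+b_{ij})+\sum_{i,j}p_{ij}\log p_{ij},$$

where each $\boldsymbol p_i=(p_{i1},\dots,p_{ik})$ is a probability vector. We maintain the vector $\boldsymbol w(\boldsymbol p)$ below, so any one score $z_{ij}$ costs $O(n)$ operations:

$$\boldsymbol w(\boldsymbol p)\equiv\boldsymbol v-\kappa\sum_{i,j}p_{ij}\boldsymbol a_{ij},\qquad z_{ij}\equiv\boldsymbol a_{ij}^T\boldsymbol w(\boldsymbol p)+b_{ij}.$$

The *pivot* $J_i$ of instance $i$ is a class with the largest $p_{ij}$. Define

$$u_i\equiv z_{iJ_i}-\log p_{iJ_i}.$$

At the optimum $p_{ij}=e^{z_{ij}-u_i}$, so we treat $e^{z_{ij}-u_i}$ as the current target for $p_{ij}$.

Let $\mathcal I\equiv\{(i,j):j\ne y_i\}$. Each pair in $\mathcal I$ has a *cap* $U_{ij}$, which is a tentative upper bound on its optimal dual value. It also has a *scale*, $\lambda_{ij}\ge1$. Neither quantity decreases during a run, and we fix $U_{iy_i}=1$. Define

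$$W_{ij}\equiv U_{ij}+2p_{ij},\qquad g_{ij}\equiv z_{ij}-u_i-\log U_{ij}.$$

The pair is sampled with weight $W_{ij}$, and $g_{ij}>0$ means that its target exceeds its cap. We use the constants

$$\begin{gathered}m\equiv\min\{l,3F\},\qquad\sigma\equiv\min\{1,m\},\qquad K\equiv\max\{k,\kappa\},\qquad L\equiv\lceil\log_2K\rceil,\\ B\equiv2\kappa\sigma+2\log K+1,\qquad\bar U\equiv8\Big(\frac NK+(80L+3)m\Big),\qquad M\equiv\lceil B+l+8K(\bar U+6m)\rceil.\end{gathered}\tag{7}$$

The method has three operations.

1. *Pair step on $(i,j)$, $j\ne J_i$.* Add the following amount to $p_{ij}$ and subtract it from $p_{iJ_i}$:
$$\Delta=\frac{\min\{e^{z_{ij}-u_i},W_{ij}\}-p_{ij}}{8KW_{ij}}.$$

2. *Vertex step on $i$.* Find a class $j$ with the largest $z_{ij}$. Replace $\boldsymbol p_i$ by $(1-\sigma)\boldsymbol p_i+\sigma\boldsymbol e_j$ if this decreases $D$.

3. *Scan.* Draw $T$ uniformly from $(0,B)$, and flag every pair in $\mathcal I$ with $|g_{ij}|\ge T\lambda_{ij}$. For a flagged pair with $g_{ij}>0$, double $U_{ij}$. For a flagged pair with $g_{ij}<0$, multiply $\lambda_{ij}$ by $1+1/L$.

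Only pairs with $g_{ij}>0$ need a larger cap, but a linear sketch detects large magnitudes of either sign. A flag with $g_{ij}<0$ is thus a false alarm. Increasing $\lambda_{ij}$ makes later false alarms rare, but it also delays detection if the pair becomes important. We show in Section 4 that a negative $g_{ij}$ tightens a bound on the optimality gap by enough to pay for this delay.

The procedure is summarized in Algorithm 1.

---
**Algorithm 1** Halving the dual gap

1. Given $\boldsymbol p$ and $\Gamma>0$ with $D(\boldsymbol p)\le0$ and $D(\boldsymbol p)-\min D\le\Gamma$.
2. Set $U_{ij}=1/K+2p_{ij}$ and $\lambda_{ij}=\lambda_0\equiv1+\Gamma/m$ for all $(i,j)\in\mathcal I$.
3. Repeat $80LM$ times:
   - Perform at most one operation. Choose the pair step on each $(i,j)$, $j\ne J_i$, with probability $8KW_{ij}/M$, the vertex step on each $i$ with probability $1/M$, and a scan with probability $B/M$.
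   - If $\sum_{\mathcal I}U_{ij}>\bar U$, stop early.
4. Return $\boldsymbol p$.
---

Algorithm 2 places this procedure inside an accelerated proximal point method. The number of repetitions $\nu$ is specified in Section 4.3.

---
**Algorithm 2** Solving (1)

1. Given $\boldsymbol w_0$ and $\epsilon\in(0,1)$, set $\boldsymbol s_0=\boldsymbol w_0$ and $f_0=f(\boldsymbol w_0)+1$.
2. In the general form, set $\gamma=\max\{1,\min\{C,f_0\}/N\}$. In the multi-class form, set $\gamma=\max\{1,C/(l\min\{k,n\})\}$.
3. Set $\theta=(1+\gamma)^{-1/2}$, $\kappa=C\theta^2/l$, $F=28lf_0/C$, $\zeta=\frac14\sqrt{\epsilon/(1+4C)}$, and $\eta=\theta\zeta/(2\sqrt\gamma)$.
4. For $t=0,\dots,\lceil\theta^{-1}\log(2f_0/\zeta^2)\rceil-1$:
   - Set $\boldsymbol c_t=(\boldsymbol w_t+\theta\boldsymbol s_t)/(1+\theta)$ and $\boldsymbol v=\gamma\boldsymbol c_t/(1+\gamma)$.
   - Set $\boldsymbol p_i=\boldsymbol e_{y_i}$ for all $i$, and $\Gamma=F$.
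   - While $2\kappa\Gamma>\eta^2$, apply Algorithm 1 $\nu$ times in succession and then halve $\Gamma$.
   - Set $\boldsymbol w_{t+1}=\boldsymbol w(\boldsymbol p)$ and $\boldsymbol s_{t+1}=(1-\theta)\boldsymbol s_t+\theta\boldsymbol c_t+(\boldsymbol w_{t+1}-\boldsymbol c_t)/\theta$.
5. Return the last $\boldsymbol w_{t+1}$.
---

### 3.1 Relations with Prior Works

Several components of the method come from earlier studies. Two-variable dual updates for maximum entropy appear in Yu et al. [2011]. Our estimate of their progress follows Shalev-Shwartz and Zhang [2013], and adaptive sampling of dual variables is studied by Csiba et al. [2015]. Doubling the weights of violated constraints goes back to Clarkson [1995]. The scales behave like the approximate counters of Morris [1978].

Sketches that detect large relative changes of slacks are used in the interior-point method of van den Brand et al. [2020]. We also follow that work in verifying every candidate, so that the output does not depend on the sketch. The outer loop is the method of Nesterov [2004] applied to a Moreau envelope, in the manner of Frostig et al. [2015] and Lin et al. [2015].

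The new components are the scan rule and its analysis. They bound the total cost of detection without a barrier function or a matrix factorization. They also do not require the iterates to move slowly.

## 4 Convergence and Running Time

Our main result is the following theorem.

**Theorem 1.** *Assume (2), and let $\epsilon,\delta\in(0,1)$. There is a randomized algorithm that, with probability at least $1-\delta$, returns $\boldsymbol w$ with $f(\boldsymbol w)\le f^*+\epsilon$ within the following number of operations.*

1. *In the general form, $\tilde O\big(n(N+\sqrt{N\min\{C,f^*\}})\big)$. The value $f^*$ need not be known.*
2. *In the multi-class form, $\tilde O\big(nN(1+\sqrt{C/(l\min\{k,n\})})\big)$.*

We first analyze Algorithm 1 with exact scans. We then implement the scans, and finally analyze Algorithm 2.

### 4.1 Convergence of Algorithm 1

Let $\boldsymbol p^*$ minimize $D$. By Fenchel duality, $\min D=-\min\varphi$, the vector $\boldsymbol w(\boldsymbol p^*)$ solves (6), and $\boldsymbol p^*$ consists of the model probabilities at that solution. Write $\operatorname{kl}(s,t)\equiv s\log(s/t)-s+t$. The gradient of $D$ at $\boldsymbol p^*$ is constant within each instance, so

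$$G\equiv D(\boldsymbol p)-D(\boldsymbol p^*)=\frac1{2\kappa}\|\boldsymbol w(\boldsymbol p)-\boldsymbol w(\boldsymbol p^*)\|^2+\sum_{i,j}\operatorname{kl}(p_{ij},p^*_{ij}).\tag{8}$$

**Lemma 1.** *If $D(\boldsymbol p)\le0$, then*

$$\sum_{\mathcal I}p^*_{ij}\le m,\qquad\sum_{\mathcal I}p_{ij}\le m,\qquad\sum_{\mathcal I}(p^*_{ij}-2p_{ij})_+\le2G.$$

*Proof.* The first two sums are at most $l$. From $1-e^{-\xi}\le\xi$, the first is also at most $\sum_i\xi_i(\boldsymbol w(\boldsymbol p^*))\le F$. Moreover, $G\le\min\varphi\le F$.

For every real $r$, we have $\operatorname{kl}(s,t)\ge rs-(e^r-1)t$. Taking $r=1$ and using (8) gives $\sum_{\mathcal I}p_{ij}\le G+(e-1)F\le3F$. Taking $r=-1$ gives $\operatorname{kl}(s,t)\ge t/2-s$, which proves the last claim. □

To measure progress, let $h(t)\equiv t\log t-t$ and

$$\psi_{ij}(t)\equiv(z_{ij}-u_i)(t-p_{ij})-h(t)+h(p_{ij}).$$

This function is concave. It satisfies $\psi_{ij}(p_{ij})=0$, $\psi'_{ij}(t)=z_{ij}-u_i-\log t$, and $\psi'_{ij}(U_{ij})=g_{ij}$. Because the variables of each instance sum to one, every feasible $\boldsymbol p'$ satisfies

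$$D(\boldsymbol p)-D(\boldsymbol p')=\sum_{i,j}\psi_{ij}(p'_{ij})-\frac\kappa2\Big\|\sum_{i,j}(p'_{ij}-p_{ij})\boldsymbol a_{ij}\Big\|^2.\tag{9}$$

Define

$$R_{ij}\equiv\max_{0\le t\le W_{ij}}\psi_{ij}(t)\ge0,\qquad R_i\equiv\sum_jR_{ij},\qquad R\equiv\sum_iR_i.$$

The definition of $u_i$ implies $R_{iJ_i}=0$. Let $V_i\ge0$ be the decrease of $D$ that a vertex step on $i$ would give, and let $V\equiv\sum_iV_i$.

**Lemma 2.** *A pair step on $(i,j)$ preserves feasibility and decreases $D$ by at least $R_{ij}/(8KW_{ij})$.*

*Proof.* Let $\alpha=1/(8KW_{ij})$, which is at most $1/8$ because $U_{ij}\ge1/K$. The maximum in $R_{ij}$ is attained at $t=\min\{e^{z_{ij}-u_i},W_{ij}\}$, and $\Delta=\alpha(t-p_{ij})$. Thus $p_{ij}+\Delta\ge0$ and $|\Delta|\le1/(8K)$.

The pivot starts with mass at least $1/k$, so it keeps mass at least $1/(2k)$. Hence the step is feasible. Because $\psi'_{iJ_i}(p_{iJ_i})=0$,

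$$\psi_{iJ_i}(p_{iJ_i}-\Delta)\ge-k\Delta^2.$$

On $[0,W_{ij}]$, the function $\psi_{ij}$ is strongly concave with modulus $1/W_{ij}$. Therefore,

$$\psi_{ij}(p_{ij}+\Delta)\ge\alpha R_{ij}+\frac{\alpha(1-\alpha)}{2W_{ij}}(t-p_{ij})^2=\alpha R_{ij}+4K(1-\alpha)\Delta^2\ge\alpha R_{ij}+3K\Delta^2.$$

By (2), the quadratic term in (9) is at most $2\kappa\Delta^2$. The claim follows from $k+2\kappa\le3K$. □

It follows that $D$ never increases, so Lemma 1 applies at every iteration.

We can now check that the probabilities in Algorithm 1 sum to at most one. If $J_i\ne y_i$, then $p_{iy_i}\le1/2$ and $W_{iy_i}\le2$. By Lemma 1, there are at most $2m$ such instances. Thus the weights of all non-pivot pairs sum to at most $\bar U+2m+4m$, and the choice of $M$ suffices.

By Lemma 2, conditional on the current state,

$$\mathbb E[\text{decrease of }G\text{ in one iteration}]\ge\frac{R+V}M.\tag{10}$$

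The quantity $R+V$ may be much smaller than $G$ if some caps are too low. We measure the shortfall by

$$d_{ij}\equiv(p^*_{ij}-U_{ij})_+,$$

which is zero outside $\mathcal I$.

**Lemma 3.** *At every iteration,*

$$G\le2(R+V)+\sum_{\mathcal I}d_{ij}\min\{g_{ij},B\},\tag{11}$$

$$\sum_{\mathcal I}U_{ij}(g_{ij})_+\le R+m.\tag{12}$$

*Proof.* If $p^*_{ij}\le U_{ij}$, then $\psi_{ij}(p^*_{ij})\le R_{ij}$. Otherwise, the tangent at $U_{ij}$ gives $\psi_{ij}(p^*_{ij})\le R_{ij}+d_{ij}g_{ij}$. From (9),

$$G\le R+\sum_{\mathcal I}d_{ij}g_{ij}.\tag{13}$$

Next we bound the part of $g_{ij}$ above $B$. Fix $i$, and let $\bar z=\sum_jp_{ij}z_{ij}$ and $\hat z=\max_jz_{ij}$. For $p_{ij}>0$, concavity and $2p_{ij}<e$ give

$$R_{ij}\ge\psi_{ij}(2p_{ij})\ge p_{ij}\psi'_{ij}(2p_{ij})\ge p_{ij}(z_{ij}-u_i-1).$$

Summing over $j$ gives $\bar z-u_i\le R_i+1$.

By convexity, the move proposed in a vertex step increases $\sum_jp_{ij}\log p_{ij}$ by at most $\sigma\log k$. By (2), its quadratic term in (9) is at most $2\kappa\sigma^2$. Thus

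$$V_i\ge\sigma(\hat z-\bar z-\log k-2\kappa\sigma).$$

Using $U_{ij}\ge1/K$ and the definition of $B$,

$$g_{ij}-B\le\hat z-u_i+\log K-B\le V_i/\sigma+R_i.$$

By Lemma 1, $\sum_jd_{ij}\le\min\{1,m\}=\sigma$. Hence $\sum_jd_{ij}(g_{ij}-B)_+\le V_i+R_i$. Together with (13), this proves (11).

For (12), concavity gives

$$R_{ij}\ge\psi_{ij}(p_{ij}+U_{ij})\ge U_{ij}\big(g_{ij}-\log(1+p_{ij}/U_{ij})\big)\ge U_{ij}g_{ij}-p_{ij}.$$

Therefore $U_{ij}(g_{ij})_+\le R_{ij}+p_{ij}$. Sum over $\mathcal I$ and apply Lemma 1. □

**Lemma 4.** *With probability at least $3/4$, Algorithm 1 returns $\boldsymbol p$ with $G\le\Gamma/2$. The expected total increase of $\sum_{\mathcal I}U_{ij}$ is at most $(80L+1)m$.*

*Proof.* Define

$$\Phi\equiv2G+\sum_{\mathcal I}\lambda_{ij}\pi_{ij},\qquad\text{where }\pi_{ij}\equiv\sum_{r=0}^\infty(p^*_{ij}-2^rU_{ij})_+.$$

Terms with $r\ge L$ vanish, so $\pi_{ij}\le Ld_{ij}$. Doubling $U_{ij}$ decreases $\pi_{ij}$ by exactly $d_{ij}$.

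A scan flags $(i,j)$ with probability $\min\{1,|g_{ij}|/(B\lambda_{ij})\}$. If $g_{ij}>0$, the expected decrease of $\lambda_{ij}\pi_{ij}$ in the scan is

$$\frac{d_{ij}\min\{g_{ij},B\lambda_{ij}\}}B\ge\frac{d_{ij}\min\{g_{ij},B\}}B.$$

If $g_{ij}<0$, its expected increase is at most

$$\frac{\lambda_{ij}\pi_{ij}}L\cdot\frac{|g_{ij}|}{B\lambda_{ij}}\le-\frac{d_{ij}\min\{g_{ij},B\}}B.$$

A scan occurs with probability $B/M$, and the other operations affect only the term $2G$. From (10) and (11),

$$\mathbb E[\text{decrease of }\Phi\text{ in one iteration}]\ge\frac GM.\tag{14}$$

At the start, Lemma 1 gives $\sum_{\mathcal I}d_{ij}\le\min\{m,2\Gamma\}$. Hence the initial value of $\Phi$ is at most

$$2\Gamma+L(1+\Gamma/m)\min\{m,2\Gamma\}\le5L\Gamma.$$

Let $G_t$ and $R^{(t)}$ be the values of $G$ and $R$ before iteration $t$. Summing (14) and (10) over the executed iterations, and using $\Phi,G\ge0$,

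$$\mathbb E\sum_t\frac{G_t}M\le5L\Gamma,\qquad\mathbb E\sum_t\frac{R^{(t)}}M\le\Gamma.\tag{15}$$

Suppose all $80LM$ iterations are executed and the final gap exceeds $\Gamma/2$. Because $G$ never increases, the first sum in (15) then exceeds $40L\Gamma$. By Markov's inequality, this event has probability at most $1/8$.

It remains to consider early stopping. By (12), the expected increase of $\sum_{\mathcal I}U_{ij}$ in one iteration is at most $(R+m)/(M\lambda_0)$. By (15), the expected total increase is at most

$$\Gamma/\lambda_0+80Lm\le(80L+1)m.$$

The initial sum is at most $N/K+2m$, so the final sum has expectation at most $\bar U/8$. Thus early stopping has probability at most $1/8$. □

The key inequality in this proof is (14). It depends on keeping the negative terms in (11), which offset the increase of the scales.

### 4.2 Cost of Algorithm 1

A direct scan would cost a pass. The next lemma shows that all scans together can be carried out cheaply. Within this subsection, $\tilde O$ also hides powers of $\log(2+\kappa+\|\boldsymbol v\|)$.

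**Lemma 5.** *Algorithm 1 has an implementation that never increases $D$ and achieves $G\le\Gamma/2$ with probability at least $1/2$. It uses $\tilde O(n(N+\kappa m))$ operations in the general form. In the multi-class form it uses an additional $\tilde O(\kappa l(n+k))$ operations.*

*Proof.* We begin by counting flags in a run with exact scans. A positive flag raises a cap by at least $1/K$. By Lemma 4, the expected number of positive flags is at most $(80L+1)Km$.

For negative flags, note that $\|\boldsymbol w(\boldsymbol p)\|\le\|\boldsymbol v\|+2\kappa l$. Thus at every executed iteration,

$$-g_{ij}\le Z\equiv2\|\boldsymbol v\|+4\kappa l+2\max|b_{ij}|+\log k+\log(1+\bar U).$$

The expected increase of $\lambda_{ij}$ in one iteration is at most

$$\frac BM\cdot\frac Z{B\lambda_{ij}}\cdot\frac{\lambda_{ij}}L=\frac Z{LM}.$$

Hence the final value of $\lambda_{ij}/\lambda_0$ has expectation at most $1+80Z$. After $r$ negative flags this ratio is $(1+1/L)^r\ge2^{r/L}$. By Jensen's inequality, each pair receives at most $L\log_2(1+80Z)$ negative flags in expectation. Because $Km\le N+\kappa m$,

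$$\mathbb E[\text{total number of flags}]=\tilde O(N+\kappa m).\tag{16}$$

*Finding the flagged pairs.* Let $\rho_{ij}=g_{ij}/\lambda_{ij}$ for $(i,j)\in\mathcal I$. Place these pairs at the leaves of one or more binary trees of height $O(\log N)$, to be specified below. We identify a node with its set $S$ of leaves.

At the start of the run, draw vectors $\boldsymbol\omega_{ij}\in R^q$ with independent uniform entries $\pm1/\sqrt q$, and define

$$\boldsymbol Y_S\equiv\sum_{(i,j)\in S}\rho_{ij}\boldsymbol\omega_{ij}.$$

For any fixed $\boldsymbol\rho$ and $S$, the Johnson–Lindenstrauss lemma [Achlioptas, 2003] gives

$$\tfrac12\|\boldsymbol\rho_S\|\le\|\boldsymbol Y_S\|\le2\|\boldsymbol\rho_S\|\tag{17}$$

except with probability $2e^{-cq}$, where $c>0$ is an absolute constant.

To perform a scan, we start from the roots and open a node if $\|\boldsymbol Y_S\|\ge T/2$. Opening an internal node means testing its two children. Opening a leaf means computing $\rho_{ij}$ and testing $|\rho_{ij}|\ge T$. If (17) holds at all nodes, this search returns exactly the pairs that should be flagged. Moreover, every opened node satisfies $\|\boldsymbol\rho_S\|\ge T/4$.

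To justify reusing the vectors $\boldsymbol\omega_{ij}$, couple this implementation with a run that has exact scans and the same other random choices. The exact run is independent of the $\boldsymbol\omega_{ij}$. It has at most $80LM$ scans, and there are at most $2N$ nodes. Thus some $q=O(\log(NLM))$ ensures that, with probability at least $7/8$, (17) holds at every node in every scan of the exact run. On this event the two runs coincide, by induction over the iterations.

The threshold $T$ is independent of the current state, so

$$\Pr\big(\|\boldsymbol\rho_S\|\ge T/4\big)\le\min\Big\{1,\frac{4\|\boldsymbol\rho_S\|_1}B\Big\}\le4\sum_{(i,j)\in S}\min\Big\{1,\frac{|\rho_{ij}|}B\Big\}.$$

The last sum is the expected number of flags in $S$, and each pair belongs to $O(\log N)$ nodes. By (16), the expected number of nodes with $\|\boldsymbol\rho_S\|\ge T/4$, counted over all scans of the exact run, is $\tilde O(N+\kappa m)$.

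*Evaluating a node in the general form.* Use one tree in which the pairs of each instance form a subtree. A node $S$ within the subtree of instance $i$ stores

$$\sum_S\frac{\boldsymbol\omega_{ij}\boldsymbol a_{ij}^T}{\lambda_{ij}},\qquad\sum_S\frac{(b_{ij}-\log U_{ij})\boldsymbol\omega_{ij}}{\lambda_{ij}},\qquad\sum_S\frac{\boldsymbol\omega_{ij}}{\lambda_{ij}}.$$

From these sums, $\boldsymbol w(\boldsymbol p)$, and $u_i$, we obtain $\boldsymbol Y_S$ in $O(qn)$ operations.

Now $u_i=\boldsymbol a_{iJ_i}^T\boldsymbol w(\boldsymbol p)+b_{iJ_i}-\log p_{iJ_i}$. Substituting this expression shows that the sketch of a whole instance is an affine function of $\boldsymbol w(\boldsymbol p)$, whose coefficients can be formed in $O(qn)$ operations. Each higher node stores the sum of these affine functions over its instances. A change of $U_{ij}$, $\lambda_{ij}$, $J_i$, or $p_{iJ_i}$ affects only one path to the root. Thus each evaluation or update costs $\tilde O(n)$.

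*Evaluating a node in the multi-class form.* Use one tree for each class $j$. Writing $\boldsymbol w^j$ for the blocks of $\boldsymbol w(\boldsymbol p)$,

$$g_{ij}=\boldsymbol x_i^T\boldsymbol w^j+\big(b_{ij}-\log U_{ij}-\boldsymbol x_i^T\boldsymbol w^{J_i}-b_{iJ_i}+\log p_{iJ_i}\big).\tag{18}$$

Each node stores $\sum_S\boldsymbol\omega_{ij}\boldsymbol x_i^T/\lambda_{ij}$. Each root also stores the product of this matrix with $\boldsymbol w^j$, which we refresh when either factor changes. A pair step changes only two blocks, so these refreshes cost $\tilde O(n)$ per pair step or flag.

At the start of a scan, compute the $l$ products $\boldsymbol x_i^T\boldsymbol w^{J_i}$. Then accumulate the contribution of the bracket in (18) from the leaves to all nodes. This takes $O(ln+qN)=\tilde O(l(n+k))$ operations and gives all root sketches. Any other node can then be evaluated in $O(qn)$ operations.

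*Total cost.* Building the trees costs $\tilde O(nN)$. A sum tree for the sampling weights and a heap for each instance's pivot cost $O(\log N)$ per update. There are at most $80LM=\tilde O(N+\kappa m)$ iterations. A pair step, a flag, or an opened node costs $\tilde O(n)$.

In expectation there are at most $80Ll$ vertex steps, each costing $\tilde O(kn)$. The expected number of scans is at most $80LB=\tilde O(1+\kappa\min\{1,m\})$. Adding these terms gives the stated bounds in expectation, with all counts taken on the exact run.

Finally, stop the implementation between operations once it has used eight times this bound, discarding any unfinished scan. By Lemma 4 and Markov's inequality, the total failure probability is at most $1/4+1/8+1/8$. Even after an incorrect scan the caps are at least $1/K$, so $D$ never increases. □

### 4.3 Proof of Theorem 1

Consider the Moreau envelope

$$\tilde f(\boldsymbol c)\equiv\min_{\boldsymbol w}\Big(f(\boldsymbol w)+\frac\gamma2\|\boldsymbol w-\boldsymbol c\|^2\Big).$$

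It satisfies $\tilde f\le f$ and has the same minimizer and minimum as $f$. Its gradient is $\gamma$-Lipschitz, and it is strongly convex with modulus $\mu=\gamma\theta^2\ge1/2$. The inner minimum is attained at $\boldsymbol c-\nabla\tilde f(\boldsymbol c)/\gamma$. With the parameters of Algorithm 2,

$$f(\boldsymbol w)+\frac\gamma2\|\boldsymbol w-\boldsymbol c_t\|^2=\frac Cl\varphi(\boldsymbol w)+\frac\mu2\|\boldsymbol c_t\|^2.\tag{19}$$

Define

$$\mathcal E_t\equiv\tilde f(\boldsymbol w_t)-f^*+\frac\mu2\|\boldsymbol s_t-\boldsymbol w^*\|^2.$$

Strong convexity gives $\mathcal E_0\le2f_0$.

Suppose first that (6) is solved exactly, and let $\boldsymbol r=\nabla\tilde f(\boldsymbol c_t)$. Then

$$\tilde f(\boldsymbol w_{t+1})\le\tilde f(\boldsymbol c_t)-\frac{\|\boldsymbol r\|^2}{2\gamma},\qquad\boldsymbol s_{t+1}=(1-\theta)\boldsymbol s_t+\theta\boldsymbol c_t-\frac\theta\mu\boldsymbol r.$$

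When we expand $\mathcal E_{t+1}$, the terms in $\|\boldsymbol r\|^2$ cancel. Using convexity of the squared norm and $\theta(\boldsymbol s_t-\boldsymbol c_t)=\boldsymbol c_t-\boldsymbol w_t$,

$$\begin{aligned}\mathcal E_{t+1}\le{}&(1-\theta)\Big(\tilde f(\boldsymbol c_t)+\boldsymbol r^T(\boldsymbol w_t-\boldsymbol c_t)-f^*+\frac\mu2\|\boldsymbol s_t-\boldsymbol w^*\|^2\Big)\\&+\theta\Big(\tilde f(\boldsymbol c_t)+\boldsymbol r^T(\boldsymbol w^*-\boldsymbol c_t)+\frac\mu2\|\boldsymbol c_t-\boldsymbol w^*\|^2-f^*\Big)\le(1-\theta)\mathcal E_t.\end{aligned}$$

Now allow an error of norm at most $\eta$ in $\boldsymbol w_{t+1}$. It moves $\boldsymbol s_{t+1}$ by at most $\eta/\theta$. The function $(\tilde f-f^*)^{1/2}$ is $\sqrt{\gamma/2}$-Lipschitz, because $\|\nabla\tilde f\|^2\le2\gamma(\tilde f-f^*)$. Therefore $\sqrt{\mathcal E_{t+1}}\le\sqrt{(1-\theta)\mathcal E_t}+\sqrt\gamma\,\eta$. As long as all earlier sub-problems have been solved to this accuracy,

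$$\sqrt{\mathcal E_t}\le(1-\theta)^{t/2}\sqrt{2f_0}+\zeta\le\sqrt{3f_0}.\tag{20}$$

We next check that $F$ is a valid bound. Both $\boldsymbol w_t$ and $\boldsymbol s_t$ lie within $\sqrt{2\mathcal E_t/\mu}$ of $\boldsymbol w^*$, so

$$\sqrt{\tilde f(\boldsymbol c_t)-f^*}\le\sqrt{\mathcal E_t}+\sqrt{\gamma/2}\,\theta\|\boldsymbol s_t-\boldsymbol w_t\|\le3\sqrt{\mathcal E_t}.$$

Thus $\tilde f(\boldsymbol c_t)\le28f_0$. By (19), $\min\varphi\le F$ and $\|\boldsymbol v\|^2\le112f_0$.

The starting point $\boldsymbol p_i=\boldsymbol e_{y_i}$ has $D(\boldsymbol p)=0$, so its gap is at most $F$. By Lemma 5, each halving of $\Gamma$ fails with probability at most $2^{-\nu}$. If none fails, (8) shows that the error in $\boldsymbol w_{t+1}$ is at most $\eta$. Because $\kappa F\le28f_0$, each sub-problem needs $O(\log(f_0/\eta))$ halvings.

At termination, (20) gives $\mathcal E_t\le4\zeta^2$. From (5), $\nabla^2f\preceq(1+4C)I$, and hence

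$$f(\boldsymbol w_t)-f^*\le(1+4C)\mathcal E_t/\mu\le8(1+4C)\zeta^2\le\epsilon.$$

It remains to count operations. In the general form,

$$\kappa m\le\frac{\min\{C,84f_0\}}{1+\gamma}\le84N.$$

In the multi-class form $\kappa\le\min\{k,n\}$, so $\kappa m\le N$ and $\kappa l(n+k)\le2nN$. In both cases, a run of Algorithm 1 costs $\tilde O(nN)$. Algorithm 2 therefore costs $\tilde O(nN\sqrt{1+\gamma})$, up to powers of $\log(1+f_0)$.

For the multi-class form, start from $\boldsymbol w_0=\mathbf 0$. Because $f(\mathbf 0)\le C(\log k+\max|b_{ij}|)$, the second bound of the theorem follows.

For the general form, we need $f_0=O(1+f^*)$. Let $H\ge0$ be the smallest integer with $2^{-H}f(\mathbf 0)\le1$. Apply Algorithm 2 with the parameters $2^{-H}C,\,2^{-H+1}C,\,\dots,\,C$ in turn. The first call starts from $\mathbf 0$, and each later call starts from the preceding output.

Because $\xi_i\ge0$, every intermediate optimal value is at most $f^*$, and doubling the parameter at most doubles the objective. Thus $f_0\le2f^*+3$ in every call, which gives the first bound.

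In either form, let $\nu$ be the ceiling of $\log_2$ of an upper bound on the total number of halvings divided by $\delta$. Then $\nu=\tilde O(1)$, and a union bound completes the proof. □

The sketches combine the feature vectors of many pairs linearly. This operation is not available when losses are black boxes, so Theorem 1 does not conflict with the lower bound cited after (3).

## 5 Examples: Logistic Regression, Linear SVM and Maximum Entropy

In this section, we assume $\|\boldsymbol x_i\|\le1$ for all $i$.

### 5.1 Logistic Regression

For labels $y_i=\pm1$, the loss is $\xi_i(\boldsymbol w)=\log(1+e^{-y_i\boldsymbol w^T\boldsymbol x_i})$. This is the general form with $k=2$, where the wrong class has the vector $-y_i\boldsymbol x_i$.

**Corollary 1.** *With probability at least $1-\delta$, regularized logistic regression can be solved to accuracy $\epsilon$ in $\tilde O\big(n(l+\sqrt{lf^*})\big)$ operations. If a unit vector $\bar{\boldsymbol w}$ satisfies $y_i\bar{\boldsymbol w}^T\boldsymbol x_i\ge\beta>0$ for all $i$, the cost is $\tilde O\big(n(l+\sqrt l/\beta)\big)$.*

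*Proof.* The first claim follows from Theorem 1. For the second, evaluating $f$ at $\beta^{-1}\log(1+C)\bar{\boldsymbol w}$ gives $f^*\le\log^2(1+C)/(2\beta^2)+1$. □

In comparison, (3) gives $\tilde O(n(l+\sqrt{lC}))$ operations. For separable data, Corollary 1 depends only logarithmically on $C$. It is nearly linear in the data size whenever $l\ge\beta^{-2}$.

### 5.2 Hard-margin Linear SVM

Define the maximum margin

$$\beta^*\equiv\max_{\|\boldsymbol w\|\le1}\ \min_i\ y_i\boldsymbol w^T\boldsymbol x_i\in[0,1].$$

**Corollary 2.** *For $\epsilon\in(0,1)$, with probability at least $1-\delta$, a vector of norm at most one and margin at least $\beta^*-\epsilon$ can be found in $\tilde O\big(n(l+\sqrt l/\epsilon)\big)$ operations.*

*Proof.* Let $C=4\log(l+1)/\epsilon^2$, and consider

$$f(\boldsymbol w)=\frac12\boldsymbol w^T\boldsymbol w+C\log\Big(1+\sum_{i=1}^le^{C-y_i\boldsymbol w^T\boldsymbol x_i}\Big).$$

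This is the general form with one instance and $l+1$ classes. Within the stated cost, Theorem 1 gives $\boldsymbol w$ with $f(\boldsymbol w)\le f^*+1/2$. Return $\boldsymbol w/\|\boldsymbol w\|$ if $\boldsymbol w$ has positive margin, and return $\mathbf 0$ otherwise. Let $\beta\ge0$ be the margin of the returned vector.

Evaluating $f$ at $C\beta^*$ times a maximum-margin vector gives

$$f^*\le C^2-\tfrac12C^2(\beta^*)^2+C\log(l+1).$$

On the other hand,

$$f(\boldsymbol w)\ge\tfrac12\|\boldsymbol w\|^2+C^2-C\beta\|\boldsymbol w\|\ge C^2-\tfrac12C^2\beta^2.$$

Because $C\log(l+1)\ge1/2$, we obtain $(\beta^*)^2-\beta^2\le4\log(l+1)/C=\epsilon^2$. Hence $\beta\ge\beta^*-\epsilon$. □

Table 1 compares this result with earlier sampling methods.

**Table 1:** Operations for approximating the maximum margin on dense data with $l\ge n$. Logarithmic factors are omitted.

| Method | General $\epsilon$ | $\epsilon=l^{-1/2}$ |
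|---|---|---|
| Clarkson et al. [2012] | $l/\epsilon^2$ | $l^2$ |
| Carmon et al. [2019] | $ln+l\sqrt n/\epsilon$ | $l^{3/2}n^{1/2}$ |
| Carmon et al. [2024] | $ln+l(n/\epsilon)^{2/3}+n/\epsilon^2$ | $l^{4/3}n^{2/3}$ |
| Corollary 2 | $ln+n\sqrt l/\epsilon$ | $ln$ |

Interior-point methods depend only logarithmically on $1/\epsilon$, but they have an additive cost in the dimension. For linear programs, van den Brand et al. [2021] obtain $\tilde O(ln+n^{2.5})$, so such methods can be preferable when $n$ or $\epsilon$ is small. Karmarkar et al. [2026] also consider matrix-vector queries and parallel depth for binary classification, which we do not address. We know of no earlier bound that is $\tilde O(ln)$ for every $n$ and every $\epsilon\ge l^{-1/2}$.

### 5.3 Maximum Entropy

For a model with arbitrary feature vectors for each instance and class, Theorem 1 reduces the second term of (3) by a factor of at least $\sqrt k$.

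The model used by Byrd et al. [2011] and Wang et al. [2015] is the multi-class form with $b_{ij}=0$. There the reduction is by $\sqrt{\min\{k,n\}}$. In particular, the work of a polylogarithmic number of passes suffices whenever

$$C\le l\min\{k,n\},$$

while (3) guarantees this only for $C$ up to about $l$.

In the multi-class form, a pass is a product of dense matrices, so fast matrix multiplication can speed up mini-batch methods. Our comparison in this form is with methods that use ordinary multiplication.

## 6 Conclusions

In this paper, we have shown that the saving from sampling by Hessian weights need not be confined to a neighborhood of the solution. For dense log-linear models with explicitly stored features, the whole training problem can be solved within the sampling bound (4) for one Newton system, up to logarithmic factors. The same method improves the dependence on the number of classes in the multi-class model and gives a faster approximation of the maximum margin.

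The results are upper bounds, and we do not prove that they are optimal. The constants are not tuned, the trees occupy $\tilde O(nN)$ memory, and we have not conducted experiments. Because sums of sparse vectors become dense, our analysis does not replace $n$ by the number of non-zero features per instance. Whether this is possible remains open.
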